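# STOCHASTIC SEQUENTIAL ASSIGNMENT WITH THRESHOLD CRITERIA: MATCHING THE PROPHET'S LOWER TAIL FOR LOG-CONCAVE TASKS

Claude

*Autonomous unpublished manuscript*

In the stochastic sequential assignment problem, $n$ workers with values in $[0,1]$ are matched to $n$ i.i.d. tasks as the tasks arrive. The threshold criterion minimizes the probability that the total reward misses a target. Suppose that task values have a log-concave density on $[0,1]$ that is bounded away from zero, and fix $\delta>0$. This paper shows that one policy, running in near-linear time, is then nearly optimal for all targets $\tau\ge\delta n$ at once. Its probability of missing $\tau-O(\log n)$ is at most $1+1/n$ times the probability that a prophet, who sees all tasks in advance, misses $\tau$. This determines the optimal threshold probability up to a polynomial factor, even when it is exponentially small. For a fixed mix of unequal workers, the classical risk-neutral policy is shown to be exponentially worse at targets that are a fixed fraction of the mean. A simpler policy covers every log-concave density on $[0,1]$ and every target, with a shift of $O(\sqrt{n\log n})$. Without log-concavity, the comparison with the prophet can fail for every policy.

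## 1. INTRODUCTION

In the stochastic sequential assignment problem (SSAP) of Derman, Lieberman, and Ross [9], tasks with i.i.d. values $X_1,\dots,X_n$ arrive one at a time. Each must be given immediately to one of $n$ workers, and no worker can be used twice. Giving task $t$ to worker $i$ earns $p_iX_t$. The policy that maximizes the expected total reward, called here the DLR policy, compares each task with a list of precomputed cut points. Albright and Derman [2] find the limits of these cut points. The model has been applied to kidney allocation [19] and to aviation security [16].

In such applications, a low total reward may matter more than the mean. Baharian and Jacobson [4] therefore introduce the target-dependent problem (TSSAP), which minimizes the probability that the total reward is at most a target $\tau$. Building on Wu and Lin [20], they derive optimality equations and approximate them on a grid of targets. Both methods run over all $2^n$ sets of remaining workers, and the resulting policy depends on the target. Their simulations suggest that the DLR policy is much worse for targets below the mean. In [5], they study the long-run reward per task and find policies that are optimal for both criteria, but that limit does not show how fast the threshold probability decays. Three questions remain: how small the threshold probability can be made, whether an efficient policy attains it, and how much the DLR policy loses.

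This paper answers these questions for log-concave task values, by comparison with a *prophet* who sees all tasks before assigning any. Let $V^\phi(\tau)$, $V^*(\tau)$, and $V^\circ(\tau)$ be the threshold probabilities of a policy $\phi$, of an optimal policy, and of the prophet. Worker values lie in $[0,1]$. The contribution has three parts.

First, suppose that the task density is log-concave and lies between $1/b$ and $b$ on $[0,1]$, and fix $\delta\in(0,1)$. Theorem 6.3 gives a policy $\phi_{\rm L}$ and a constant $K=K(b,\delta)$ such that
$$V^{\phi_{\rm L}}(\tau-K\log n)\le\Big(1+\frac1n\Big)V^\circ(\tau)\qquad\text{for all }\tau\ge\delta n. \tag{1.1}$$
The policy uses only $n$, $b$, $\delta$, and the ordering of the workers. It needs neither the target nor the density. The error in (1.1) is multiplicative, so the bound is informative for exponentially small probabilities. It leads to the formula $V^*(\tau)=e^{-nJ(\tau/n)+O(\log n)}$, with $J$ given by (3.4). If the mean reward is of order $n$ and the target is within $o(n/\log n)$ of it, then $V^{\phi_{\rm L}}(\tau)/V^*(\tau)\to1$, with no shift of the target.

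Second, a parameter-free policy satisfies (1.1) for every log-concave density on $[0,1]$ and every $\tau$, with a shift of $4\sqrt{n\lceil\log_2n\rceil}$. For an arbitrary distribution on $[0,1]$, this policy matches the prophet under all risk-averse exponential utilities simultaneously, up to half of that shift.

Third, Section 7 shows what cannot be achieved. For a fixed mix of unequal workers and densities as in (1.1), the DLR policy has an exponentially larger threshold probability when the target is a fixed fraction of the mean. The order $\log n$ in (1.1) cannot be improved, and log-concavity cannot be dropped.

Several lines of work are related. Lueker [13], Arlotto and Gurvich [3], and Bray [7] bound the expected difference between the prophet's reward and the online reward in selection problems. Such bounds do not control the lower tail: the DLR policy has the best possible mean and still fails (1.1). Fu, Li, and Xu [10] approximate a related target problem, with an additive error in probability and a target lowered by a constant fraction. Levin, McGill, and Nediak [12] treat revenue targets by optimal control. Christianson et al. [8] study risk caused by an online algorithm's own randomization. To the best of my knowledge, no comparison of the form (1.1) was previously known, even when all worker values are 0 or 1.

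The proofs use three known ideas. Lemma 4.2 follows the dual-descent analysis of Agrawal and Devanur [1] and of Balseiro, Lu, and Mirrokni [6]. The passage from downside probabilities to exponential utility is used in portfolio control by Hata, Nagai, and Sheu [11]. Lemma 6.1 uses a quantitative form of McCann's displacement convexity [15].

Section 2 gives an example, and Section 3 sets up the model. Section 4 defines the policies and proves a pathwise bound. Sections 5 and 6 analyze the two policies. Section 7 contains the negative results, and Section 8 concludes.

## 2. ILLUSTRATIVE EXAMPLE

Suppose that half of $n$ arriving passengers can be sent to secondary screening, and that the reward is the total threat value of those who are sent. This is an SSAP in which half of the workers have value 1 and the rest have value 0. Let threat values be uniform on $[0,1]$, so that the best expected reward is about $3n/8$.

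The DLR policy initially selects passengers whose values exceed roughly $1/2$. A low total reward, however, typically occurs on a day when values are low throughout. On such a day the DLR policy selects too few passengers early, and later spends the unused capacity on very low values. The policies of this paper keep only a short list of workers on call. When good workers accumulate on the list, the selection threshold falls quickly.

For uniform tasks and any workers, the exponent has a closed form. Let $\Pi(v)=\int_v^1p_{\lceil ns\rceil}\,ds$. For $0<r<\int_0^1\Pi(v)\,dv$, it is shown in Section 6 that
$$J(r)=\max_{0\le\theta<1/r}\int_0^1\log\big(1+\theta(\Pi(v)-r)\big)\,dv. \tag{2.1}$$
In the example, $\Pi(v)=\min\{1/2,1-v\}$ and $J(0.3)\approx0.088$. The prophet and the policy $\phi_{\rm L}$ both miss the target $0.3n$ at this exponential rate, while the DLR policy has a strictly smaller rate.

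## 3. MODEL DESCRIPTION

Throughout, $n\ge2$ and $d:=\lceil\log_2n\rceil$. Worker values satisfy $0\le p_1\le\dots\le p_n\le1$, and task values are i.i.d. with distribution $F$ on $[0,1]$. A policy $\phi$ chooses an unused worker $i_t$ on the basis of $X_1,\dots,X_t$ and, possibly, independent randomization. Its reward and the prophet's reward are
$$R^\phi=\sum_tp_{i_t}X_t,\qquad R^\circ=\sum_ip_iX_{(i)},$$
where $X_{(1)}\le\dots\le X_{(n)}$ are the ordered task values. Set $V^\phi(\tau)=P\{R^\phi\le\tau\}$, $V^*=\inf_\phi V^\phi$, and $V^\circ(\tau)=P\{R^\circ\le\tau\}$. Then $V^\circ\le V^*\le V^\phi$.

Let $p_0=0$. For $j=0,\dots,n-1$, put $w_j=p_{j+1}-p_j$ and $u_j=j/n$, so that $\sum_jw_j\le1$ and $p_i=\sum_{j<i}w_j$. For vectors indexed by $j$, write $\|h\|^2=\sum_jw_jh_j^2$. For a vector of cut points $y\in[0,1]^n$, define
$$D(y,x)=\sum_jw_j\big[(x-y_j)^++(1-u_j)y_j\big]. \tag{3.1}$$
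The function $D$ is jointly convex. It is non-decreasing and 1-Lipschitz in $x$, and $|D(y,x)-D(y',x)|\le\|y-y'\|$. Exactly $n-j$ tasks satisfy $i_t>j$, and hence
$$\sum_tD(y,X_t)-R^\phi=\sum_t\sum_jw_j\big[(X_t-y_j)^+-(X_t-y_j)I_{\{i_t>j\}}\big]. \tag{3.2}$$
Every term on the right is non-negative. The identity also holds for the prophet's assignment, so $R^\circ\le\sum_tD(y,X_t)$ for every $y$.

Let $\mu$ be a distribution on $[0,1]$ with quantile function $q$. Write $p(v)=p_{\lceil nv\rceil}$ and $W(\mu)=\int_0^1p(v)q(v)\,dv$. Differentiating in $y_j$ gives
$$E_\mu D(y,X)=W(\mu)+\sum_jw_j\int_{q(u_j)}^{y_j}\big(\mu[0,s]-u_j\big)\,ds. \tag{3.3}$$
Let $H(\mu)=\int\log(d\mu/dF)\,d\mu$ be the relative entropy, taken to be $+\infty$ unless $\mu\ll F$, and define
$$J(r)=\inf\{H(\mu):W(\mu)\le r\}. \tag{3.4}$$

Besides Hoeffding's inequality and the Berry–Esseen theorem (with constant 1), three standard results are used.

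- *Prékopa [17].* If $h(x,y)$ is log-concave, then $\int h(x,y)\,dx$ is log-concave in $y$.
- *Sion [18].* If a continuous function is convex in $\theta$ on a convex set and concave in $y$ on a compact convex set, then $\inf_\theta\sup_y=\sup_y\inf_\theta$.
- *Massart [14].* The empirical distribution function of $m$ i.i.d. observations is at uniform distance more than $s$ from the true one with probability at most $2e^{-2ms^2}$.

## 4. THE SHORTLIST ALGORITHM

Workers are released from a reserve in an order that spreads them evenly over all ranks. Write $i-1$ with $d$ binary digits, reverse the digits, and list the workers $i$ in increasing order of the result. This is the van der Corput order.

**Lemma 4.1:** *For all $s$ and $j$, the number of indices $i\le j$ among the first $s$ workers in this order differs from $u_js$ by at most $d$.*

**Proof:** The case $s=n$ is trivial. Otherwise, the first $s$ workers are those whose reversed number lies in an initial segment of $\{0,\dots,2^d-1\}$, which is a disjoint union of at most $d$ dyadic intervals. Each such interval corresponds to a residue class $\mathcal C$ modulo some $2^k$. For integers $j\ge0$, the numbers $e(j)=|\mathcal C\cap[1,j]|-j2^{-k}$ lie in an interval of length 1 that contains $0$. Therefore
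$$\big||\mathcal C\cap[1,j]|-u_j|\mathcal C\cap[1,n]|\big|=|e(j)-u_je(n)|\le1.$$
Summing over the classes proves the claim. ■

For $A\ge1$, let $\mathcal Q_A$ be the set of maps $q:[0,1]\to[0,1]$ with $q(0)=0$, $q(1)=1$, and all difference quotients in $[1/A,A]$. This set is convex and closed under inversion.

A *shortlist policy* is specified by positive integers $M_1,\dots,M_n$, with $M_{t+1}\ge M_t-1$ and $M_n=1$, and by maps $q_t\in\mathcal Q_A$ that depend only on $X_1,\dots,X_{t-1}$. In period $t$, it acts as follows.

1. Add workers from the reserve, in the above order, until the shortlist has $M_t$ members.
2. Find the smallest $k\ge1$ with $X_t\le q_t(k/M_t)$.
3. Assign the task to the shortlisted worker with the $k$th smallest index, and remove that worker.

By period $t$, exactly $M_t+t-1\le n$ workers have been released, so the policy is feasible.

Some notation is needed for its analysis. Extend $q_t$ by $0$ on $(-\infty,0)$ and by $1$ on $(1,\infty)$. Let $N_j(t)$ be the number of shortlisted workers with index at most $j$ when task $t$ arrives. Given any positive numbers $m_1,\dots,m_n$, set
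$$G_j(t)=\sum_{s<t}\big(u_j-I_{\{i_s\le j\}}\big),\qquad z_j(t)=q_t\Big(u_j+\frac{G_j(t)}{m_t}\Big),\qquad\eta_t=\frac{|m_t-M_t|+d}{m_t}.$$
The vector $z(t)\in[0,1]^n$ is determined before $X_t$ is seen.

**Lemma 4.2:** *For every sequence of task values, a shortlist policy $\phi$ satisfies*
$$\Big|u_j+\frac{G_j(t)}{m_t}-\frac{N_j(t)}{M_t}\Big|\le\eta_t \tag{4.1}$$
*and*
$$R^\phi\ge\sum_{t=1}^n\Big[D(z(t),X_t)-L_t-\frac A{2m_t}\Big]-\sum_{t=2}^n\sum_jw_jU_j(t), \tag{4.2}$$
*where*
$$L_t=\sum_jw_j|X_t-z_j(t)|\,I_{\{|X_t-z_j(t)|\le A\eta_t\}},$$
$$U_j(t)=|G_j(t)|\,\|q_t-q_{t-1}\|_\infty+\frac A2G_j(t)^2\Big|\frac1{m_t}-\frac1{m_{t-1}}\Big|.$$

**Proof:** Fix $j$ and drop it from the notation. By Lemma 4.1, $N(t)=uM_t+G(t)+e$ with $|e|\le d$. Hence
$$u+\frac{G(t)}{m_t}-\frac{N(t)}{M_t}=\frac{(u-N(t)/M_t)(m_t-M_t)-e}{m_t},$$
which gives (4.1).

Put $\hat y=q_t(N(t)/M_t)$, so that $|\hat y-z(t)|\le A\eta_t$. The policy has $i_t>j$ if $X_t>\hat y$, and $i_t\le j$ if $X_t<\hat y$. Since $I_{\{i_t>j\}}=1-u+G(t+1)-G(t)$,
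$$X_tI_{\{i_t>j\}}=(X_t-z(t))^++(1-u)z(t)+z(t)\big(G(t+1)-G(t)\big)-\ell_t,$$
where $\ell_t=(X_t-z(t))^+-(X_t-z(t))I_{\{i_t>j\}}$. The term $\ell_t$ vanishes unless $X_t$ lies between $z(t)$ and $\hat y$, and it never exceeds $|X_t-z(t)|$. Its weighted sum over $j$ is therefore at most $L_t$.

Next, define $\Psi_t(G)=\int_0^Gq_t(u+s/m_t)\,ds$. The derivative of $\Psi_t$ is $(A/m_t)$-Lipschitz and equals $z(t)$ at $G(t)$. As $|G(t+1)-G(t)|\le1$,
$$z(t)\big(G(t+1)-G(t)\big)\ge\Psi_t(G(t+1))-\Psi_t(G(t))-\frac A{2m_t}.$$
Every worker is used exactly once, so $G(1)=G(n+1)=0$. The differences of $\Psi$ thus sum to $\sum_{t\ge2}[\Psi_{t-1}(G(t))-\Psi_t(G(t))]$. The $t$th summand is at most $U(t)$ in absolute value, by the Lipschitz property of $q_t$. Multiplying by $w_j$ and summing over $j$ proves (4.2). ■

Two shortlist policies are studied. The *basic policy* $\phi_{\rm B}$ takes $q_t(v)=v$ and $M_t=\min\{m,n+1-t\}$, where $m=\lceil\sqrt{nd}\,\rceil$.

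The *learning policy* $\phi_{\rm L}$ has parameters $A\ge1$ and $\varepsilon\in(0,1]$. It takes
$$M_t=\lceil\varepsilon\min\{t,n+1-t\}\rceil$$
and estimates $q_t$ from past tasks. Epoch $k\ge0$ consists of the periods $2^k\le t<2^{k+1}$. Let $\hat F_k$ be the empirical distribution function of the tasks in that epoch. With $\omega(s)=\max\{As,s/A\}$, let $\psi_k(x)$ be the median of the three numbers
$$\max\{x/A,\,1-A(1-x)\},\qquad\inf_{x'\in[0,1]}\big[\hat F_k(x')+\omega(x-x')\big],\qquad\min\{Ax,\,1-(1-x)/A\}.$$
Put $\hat q_k=\psi_k^{-1}$, and let $\hat q_{-1}$ and $\hat q_{-2}$ be the identity. During epoch $k$, the policy uses
$$q_t=\hat q_{k-2}+(t-2^k)2^{-k}(\hat q_{k-1}-\hat q_{k-2}). \tag{4.3}$$
Each $\psi_k$ is piecewise linear with $O(2^k)$ pieces. With binary search, the whole policy takes $O(n\log^2n)$ arithmetic operations.

**Lemma 4.3:** *The map $\psi_k$ belongs to $\mathcal Q_A$. For every $\psi\in\mathcal Q_A$, $\|\hat q_k-\psi^{-1}\|_\infty\le A\|\hat F_k-\psi\|_\infty$.*

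**Proof:** A function $h$ has difference quotients in $[1/A,A]$ exactly when $h(x)-h(x')\le\omega(x-x')$ for all $x,x'$. This property holds for translates of $\omega$ and is preserved by infima, maxima, and medians. The first and third functions above agree at $0$ and at $1$, so $\psi_k\in\mathcal Q_A$.

For $\psi\in\mathcal Q_A$, we have $\inf_{x'}[\psi(x')+\omega(x-x')]=\psi(x)$. The second function is therefore within $\|\hat F_k-\psi\|_\infty$ of $\psi$. Since $\psi$ lies between the first and third functions, taking the median does not increase this distance. Inversion multiplies it by at most $A$. ■

## 5. TSSAP WITH LOG-CONCAVE TASK VALUES

Lemma 4.2 compares the reward with $D$ evaluated at cut points that are fixed before the task is seen. Theorem 5.1 turns this into a bound on the entire lower tail.

**Theorem 5.1:** *Let $\sigma=\sqrt{nd}$.*

*(i) For every distribution $F$ on $[0,1]$ and every $\theta>0$,*
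$$E\,e^{-\theta R^{\phi_{\rm B}}}\le e^{2\theta\sigma}\,E\,e^{-\theta R^\circ}.$$

*(ii) If $F$ has a log-concave density on $[0,1]$, then for every $\tau$,*
$$V^{\phi_{\rm B}}(\tau-4\sigma)\le(1+1/n)\,V^\circ(\tau).$$

**Proof:** Apply Lemma 4.2 with $A=1$ and $m_t=m$. Then $U_j(t)=0$, and
$$\sum_t\Big(L_t+\frac1{2m}\Big)\le\sum_t\eta_t+\frac n{2m}=\frac{nd}m+\frac{m-1}2+\frac n{2m}\le2\sigma.$$
Let $g(\theta,y)=Ee^{-\theta D(y,X)}$. Conditioning on the past, one period at a time, gives
$$E\,e^{-\theta R^{\phi_{\rm B}}}\le e^{2\theta\sigma}\max_{y\in[0,1]^n}g(\theta,y)^n. \tag{5.1}$$
By (3.2), $g(\theta,y)^n\le Ee^{-\theta R^\circ}$ for every $y$. This proves (i).

For (ii), put $\tau'=\tau-2\sigma$. Markov's inequality and (5.1) yield
$$V^{\phi_{\rm B}}(\tau-4\sigma)\le\inf_{\theta\ge0}\max_ye^{\theta\tau'}g(\theta,y)^n.$$
The logarithm of $e^{\theta\tau'}g(\theta,y)^n$ is convex in $\theta$. By Prékopa's theorem, it is concave in $y$. By Sion's theorem, it therefore suffices to fix $y$, put $Y=\sum_tD(y,X_t)\ge R^\circ$, and show that
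$$\inf_{\theta\ge0}e^{\theta\tau'}Ee^{-\theta Y}\le(1+1/n)\,P\{Y\le\tau\}. \tag{5.2}$$
The summands of $Y$ have range at most 1. Under any product measure, Hoeffding's inequality shows that $Y$ is within $\sigma$ of its mean with probability at least $1-2e^{-2d}\ge n/(n+1)$. There are three cases.

- If $EY\le\tau'+\sigma$, then (5.2) holds with $\theta=0$.
- If $Y\ge\tau'+\sigma$ almost surely, then the left side of (5.2) is zero.
- Otherwise, there is $\theta>0$ such that $Y$ has mean $\tau'+\sigma$ under the product measure $dQ=e^{-\theta Y}dP/Ee^{-\theta Y}$. Then
$$P\{Y\le\tau\}\ge e^{\theta\tau'}Ee^{-\theta Y}\,Q\{\tau'\le Y\le\tau\}\ge\frac n{n+1}\,e^{\theta\tau'}Ee^{-\theta Y}.$$

This proves (5.2). ■

*Remark:* Unbounded log-concave densities on $[0,\infty)$, such as the exponential, are covered by truncation. Run $\phi_{\rm B}$ on the values $\min\{X_t/B,1\}$. These are stochastically larger than $X_t/B$ conditioned on $X_t\le B$, whose density is log-concave. Since $D$ is non-decreasing in $x$, (5.1) holds with $g$ computed from the conditioned law. The rest of the proof gives $V^{\phi_{\rm B}}(\tau-4B\sigma)\le(1+1/n)F(B)^{-n}V^\circ(\tau)$.

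The shift in Theorem 5.1 exceeds the standard deviation of the reward. Section 6 reduces it to order $\log n$.

## 6. TSSAP WITH DENSITIES BOUNDED AWAY FROM ZERO

Fix $b\ge1$ and $\delta\in(0,1)$. In this section, $F$ has a log-concave density $f$ with $1/b\le f\le b$ on $[0,1]$. Set
$$\Theta=\frac4\delta\log\frac{4b}\delta,\qquad A=be^\Theta,\qquad c=\frac1{8A^2\Theta}.$$
The constants $C,C_1,C_2$, and $K$ depend only on $b$ and $\delta$.

For $\theta\in[0,\Theta]$ and $y\in[0,1]^n$, define
$$\Lambda_\theta(y)=-\frac1\theta\log Ee^{-\theta D(y,X)},$$
with $\Lambda_0(y)=ED(y,X)$. Let $\mu_{\theta,y}$ have density proportional to $f(x)e^{-\theta D(y,x)}$. This density lies in $[1/A,A]$, so its distribution function and quantile function belong to $\mathcal Q_A$. Lemma 6.1 identifies the task distribution that most cheaply produces a low reward.

**Lemma 6.1:** *For each $\theta\in[0,\Theta]$, there is $y^\theta\in[0,1]^n$ such that $\mu_\theta:=\mu_{\theta,y^\theta}$ and its quantile function $q^\theta$ have the following properties.*

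*(i) $y^\theta_j=q^\theta(u_j)$ for all $j$, and $\mu_\theta$ minimizes $H+\theta W$.*

*(ii) $\Lambda_\theta(y)-\Lambda_\theta(y^\theta)\ge c\|y-y^\theta\|^2$ for all $y\in[0,1]^n$.*

*(iii) The number $\tau_\theta:=nW(\mu_\theta)$ is continuous in $\theta$, as is $y^\theta_j$ whenever $w_j>0$. Moreover, $\tau_0=nW(F)$ and $\tau_\Theta\le\delta n/2$.*

**Proof:** Let $y^\theta$ minimize $\Lambda_\theta$ on $[0,1]^n$. Observe that
$$\frac{\partial\Lambda_\theta}{\partial y_j}=w_j\big(\mu_{\theta,y}[0,y_j]-u_j\big).$$
For $w_j>0$, this is non-positive at $y_j=0$ and positive at $y_j=1$, so it vanishes at the minimizer. Hence $y_j^\theta=q^\theta(u_j)$. Coordinates with $w_j=0$ have no effect and are defined by the same formula.

For any $\mu$, the Gibbs variational inequality states that
$$H(\mu)+\theta E_\mu D(y,X)\ge\theta\Lambda_\theta(y), \tag{6.1}$$
with equality for $\mu=\mu_{\theta,y}$. Write $\mathcal J=H+\theta W$, and take $y$ to be the vector of $u_j$-quantiles of $\mu$. Then (3.3) and (6.1) give $\mathcal J(\mu)\ge\theta\Lambda_\theta(y^\theta)=\mathcal J(\mu_\theta)$. This proves (i).

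For (ii), the case $\theta=0$ follows from (3.3), so let $\theta>0$. Let $q$ be the quantile function of $\mu=\mu_{\theta,y}$, and put $\bar y_j=q(u_j)$. The density of $\mu$ is at least $1/A$. Thus (3.3) and the equality case of (6.1) give
$$\Lambda_\theta(y)-\Lambda_\theta(y^\theta)\ge\frac{\|y-\bar y\|^2}{2A}+\frac{\mathcal J(\mu)-\mathcal J(\mu_\theta)}\theta. \tag{6.2}$$
In terms of the quantile function,
$$\mathcal J(\mu)=\int_0^1\big[-\log q'(v)-\log f(q(v))+\theta p(v)q(v)\big]\,dv.$$
The last two terms are convex in $q$, because $f$ is log-concave. For $s,s'\in[1/A,A]$,
$$2\log\frac{s+s'}2-\log s-\log s'=-\log\Big(1-\frac{(s-s')^2}{(s+s')^2}\Big)\ge\frac{(s-s')^2}{4A^2}.$$
Let $\bar\mu$ have quantile function $(q+q^\theta)/2$. Since $\mathcal J(\bar\mu)\ge\mathcal J(\mu_\theta)$,
$$\mathcal J(\mu)-\mathcal J(\mu_\theta)\ge\mathcal J(\mu)+\mathcal J(\mu_\theta)-2\mathcal J(\bar\mu)\ge\frac1{4A^2}\int_0^1\big(q'-(q^\theta)'\big)^2dv\ge\frac{\|q-q^\theta\|_\infty^2}{4A^2}.$$
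The last step uses $q(0)=q^\theta(0)=0$. The right side of (6.2) is therefore at least
$$\frac{\|y-\bar y\|^2+\|\bar y-y^\theta\|^2}{4A^2\Theta}\ge c\|y-y^\theta\|^2.$$

For (iii), note that $\Lambda_\theta(y)$ is jointly continuous on a compact set. By (ii), its minimizer is unique in the coordinates with $w_j>0$. These coordinates are therefore continuous in $\theta$, and so is $\tau_\theta=nE_{\mu_\theta}D(y^\theta,X)$. Finally, compare $\mu_\Theta$ with $F$ conditioned on $[0,\delta/4]$. By (i), $W(\mu_\Theta)\le\delta/4+\Theta^{-1}\log(4b/\delta)=\delta/2$. ■

Write $I_\theta=H(\mu_\theta)$. Part (i) implies that
$$J(r)\ge I_\theta-\theta(r-\tau_\theta/n),\qquad\text{with equality at }r=\tau_\theta/n. \tag{6.3}$$
Let $Q_\theta$ be the measure under which the tasks are i.i.d. with law $\mu_\theta$, and let $Y_\theta=\sum_tD(y^\theta,X_t)$. Then $Y_\theta\ge R^\circ$, the mean of $Y_\theta$ under $Q_\theta$ is $\tau_\theta$, and
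$$\frac{dP}{dQ_\theta}=\exp\big(\theta(Y_\theta-\tau_\theta)-nI_\theta\big). \tag{6.4}$$

Lemma 6.2 is the central estimate. It shows that the learning policy stays close to $Y_\theta$ under every $Q_\theta$, in an exponential moment of order strictly larger than $\theta$.

**Lemma 6.2:** *There is $\varepsilon=\varepsilon(b,\delta)>0$ such that the learning policy with parameters $A$ and $\varepsilon$ satisfies*
$$E_{Q_\theta}\exp\big((\theta+c/2)(Y_\theta-R^{\phi_{\rm L}})\big)\le e^{C_2d}\qquad\text{for all }\theta\in[0,\Theta].$$

**Proof:** All expectations are taken under $Q_\theta$. Apply Lemma 4.2 with $m_t=d+\varepsilon\min\{t,n+1-t\}$. Then $\eta_t\le2d/m_t$, and comparison with integrals gives
$$\sum_t\frac1{m_t}\le\frac{3d}\varepsilon,\qquad\sum_t\eta_t^2\le\frac{8d}\varepsilon. \tag{6.5}$$
Put $h_t=z(t)-y^\theta$ and $Z_t=D(z(t),X_t)-D(y^\theta,X_t)$.

*Step 1: the estimation error.* For $k\ge0$, let $\nu_k$ be the uniform distance between $\hat F_k$ and the distribution function of $\mu_\theta$. Set $\nu_{-1}=\nu_{-2}=1$, and let
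$$S=\sum_{k=0}^{\lfloor\log_2n\rfloor-1}2^k\nu_k^2.$$
The summands are independent. By Massart's inequality, each exceeds $s$ with probability at most $2e^{-2s}$. Hence $Ee^S\le3^d$.

For $t$ in epoch $k$, put $\beta_t=A(\nu_{k-1}+\nu_{k-2})$. Lemma 4.3 and (4.3) give
$$\|q_t-q^\theta\|_\infty\le\beta_t,\qquad\|q_t-q_{t-1}\|_\infty\le\frac2t\min\{1,\beta_{t-1}\},\qquad\sum_t\beta_t^2\le12A^2(S+1). \tag{6.6}$$

*Step 2: the terms $U_j(t)$.* Let $\rho_j(t)=|G_j(t)|/m_t$. By (4.1) and the lower bound $1/A$ on the slope of $q_t$,
$$\rho_j(t)\le A\big|q_t(N_j(t)/M_t)-q_t(u_j)\big|+\eta_t\le A|z_j(t)-y_j^\theta|+A\beta_t+2A^2\eta_t.$$
Consequently,
$$\sum_jw_j\rho_j(t)^2\le3A^2\|h_t\|^2+3A^2\beta_t^2+12A^4\eta_t^2. \tag{6.7}$$

Since $|m_t-m_{t-1}|\le\varepsilon$ and $m_t\le2m_{t-1}$, the second term of $U_j(t)$ is at most $A\varepsilon\rho_j(t)^2$. For the first term, consider two cases.

- If $t\le d/\varepsilon$, the term is at most 2, by (6.6) and $|G_j(t)|\le t$.
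- If $t>d/\varepsilon$, then $m_t\le2\varepsilon t$. The term is at most $4\varepsilon\rho_j(t)\beta_{t-1}\le2\varepsilon(\rho_j(t)^2+\beta_{t-1}^2)$.

Substituting these bounds and (6.5)–(6.7) into (4.2) gives
$$Y_\theta-R^{\phi_{\rm L}}\le\sum_t\big(C_1\varepsilon\|h_t\|^2-Z_t\big)+\sum_tL_t+C_1\varepsilon S+\frac{C_1d}\varepsilon, \tag{6.8}$$
where $C_1\ge1$ depends only on $A$. Put $\Gamma=4(\Theta+1)^2/c$, and choose $\varepsilon=1/(C_1\Gamma)$. Then $C_1\varepsilon\le c/2$.

*Step 3: exponential moments.* Condition on the past at time $t$, so that $h_t$ is fixed, and let $\Phi(\lambda)=\log Ee^{-\lambda Z_t}$. Since $|Z_t|\le\|h_t\|$, we have $0\le\Phi''\le\|h_t\|^2$. Therefore
$$\frac{\Phi(\lambda)}\lambda=\int_0^1\Phi'(s\lambda)\,ds$$
has derivative at most $\|h_t\|^2/2$. Its value at $\lambda=\theta$ (a limit if $\theta=0$) is $\Lambda_\theta(y^\theta)-\Lambda_\theta(z(t))$. By Lemma 6.1(ii), this is at most $-c\|h_t\|^2$. For $\lambda=\theta+c$, it follows that $\Phi(\lambda)\le-\lambda c\|h_t\|^2/2$. Iterating over $t$ gives
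$$E\exp\Big(\lambda\sum_t\big(C_1\varepsilon\|h_t\|^2-Z_t\big)\Big)\le1. \tag{6.9}$$

Next, $0\le L_t\le1$. The density of $\mu_\theta$ is at most $A$, so the conditional mean of $L_t$ is at most $A^3\eta_t^2$. The conditional mean of $e^{\Gamma L_t}$ is then at most $\exp(e^\Gamma A^3\eta_t^2)$. By (6.5) and Step 1,
$$E\exp\Big(\Gamma\sum_tL_t\Big)\le\exp\big(8e^\Gamma A^3d/\varepsilon\big),\qquad E\exp(\Gamma C_1\varepsilon S)\le3^d. \tag{6.10}$$

Finally, $\alpha=\theta+c/2$ satisfies $1/\alpha-1/\lambda=c/(2\alpha\lambda)\ge2/\Gamma$. Hölder's inequality, applied to the three random terms of (6.8) with (6.9) and (6.10), completes the proof. ■

Theorem 6.3 is the main result of the paper.

**Theorem 6.3:** *For every $b\ge1$ and $\delta\in(0,1)$, there are constants $A$, $\varepsilon$, and $K$ with the following property. Let the task density be log-concave with $1/b\le f\le b$ on $[0,1]$. Then, for all $n\ge2$, all worker values in $[0,1]$, and all $\tau\ge\delta n$,*
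$$V^{\phi_{\rm L}}(\tau-K\log n)\le(1+1/n)\,V^\circ(\tau). \tag{6.11}$$
*If, in addition, $n\ge12/\delta$, then*
$$n^{-K}e^{-nJ(\tau/n)}\le V^\circ(\tau)\le V^*(\tau)\le V^{\phi_{\rm L}}(\tau)\le n^Ke^{-nJ(\tau/n)}. \tag{6.12}$$

**Proof:** For $n<12/\delta$, (6.11) is trivial once $K\log n>n$. Assume that $n\ge12/\delta$, so that $\tau':=\tau-6\ge\tau_\Theta$. If $\tau'\le\tau_0$, use Lemma 6.1(iii) to choose $\theta$ with $\tau_\theta=\tau'$. Otherwise take $\theta=0$. Write $Y=Y_\theta$ and $R=R^{\phi_{\rm L}}$. In both cases $\tau_\theta\le\tau'$, and (6.4) reads
$$dP/dQ_\theta=\exp\big(\theta(Y-\tau')-nI_\theta\big).$$

Under $Q_\theta$, $Y-\tau_\theta$ is a sum of $n$ centered i.i.d. variables bounded by 1. Its standard deviation $s$ is at most $\sqrt n/2$. If $s\le5$, Chebyshev's inequality gives $Q_\theta\{|Y-\tau_\theta|\le6\}\ge11/36$. If $s>5$, the Berry–Esseen theorem bounds the same probability below by $(12\varphi(6/5)-2)/s\ge0.3/s$, where $\varphi$ is the standard normal density. Hence
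$$V^\circ(\tau)\ge P\{Y\le\tau\}\ge P\{|Y-\tau_\theta|\le6\}\ge\frac{e^{-6\Theta}}{4\sqrt n}\,e^{-nI_\theta}. \tag{6.13}$$

For $\Delta>0$, consider the event $\mathcal E=\{Y>\tau',\ R\le\tau'-\Delta\}$. On this event,
$$\theta(Y-\tau')\le(\theta+c/2)(Y-R-\Delta).$$
Lemma 6.2 then gives $P(\mathcal E)\le\exp(-nI_\theta+C_2d-c\Delta/2)$. By (6.13), this is at most $V^\circ(\tau)/n$ when $\Delta=C\log n$ with $C$ large enough. Therefore
$$P\{R\le\tau'-\Delta\}\le P\{Y\le\tau'\}+P(\mathcal E)\le(1+1/n)V^\circ(\tau),$$
which proves (6.11).

By (6.3), $nI_\theta\le nJ(\tau/n)+6\Theta$, so (6.13) gives the lower bound in (6.12). The upper bound is trivial for $\tau>\tau_0$, where $J(\tau/n)=0$. For $\tau\le\tau_0$, choose instead $\theta$ with $\tau_\theta=\tau$. Since $Y_\theta\ge R$, (6.4) and Lemma 6.2 yield
$$P\{R\le\tau\}\le e^{-nI_\theta}E_{Q_\theta}e^{\theta(Y_\theta-R)}\le e^{-nJ(\tau/n)+C_2d}.\qquad■$$

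*Remark:* For uniform tasks, the log-density of $\mu_\theta$ has derivative $-\theta p(v)$ at the point $q^\theta(v)$. The density at that point is therefore $\kappa+\theta\Pi(v)$ for some $\kappa>0$, and $(q^\theta)'$ is its reciprocal. For $\theta>0$, it follows that
$$\int_0^1\frac{dv}{\kappa+\theta\Pi}=1,\qquad r:=W(\mu_\theta)=\int_0^1\frac{\Pi\,dv}{\kappa+\theta\Pi}=\frac{1-\kappa}\theta,\qquad I_\theta=\int_0^1\log(\kappa+\theta\Pi)\,dv.$$
The first two identities show that $\theta$ is a stationary point of the concave objective in (2.1). The third shows that the maximum equals $I_\theta=J(r)$.

Corollary 6.4 removes the shift altogether for a wide range of targets.

**Corollary 6.4:** *Consider a sequence of instances as in Theorem 6.3, with $b$ and $\delta$ fixed and $n\to\infty$. If $\tau_0\ge2\delta n$ and $\tau\ge\tau_0-o(n/\log n)$, then $V^{\phi_{\rm L}}(\tau)/V^\circ(\tau)\to1$. In particular, $V^{\phi_{\rm L}}(\tau)/V^*(\tau)\to1$.*

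**Proof:** For $a\in[0,1]$, let $\mu$ have distribution function $F+aF(1-F)$. Bounding relative entropy by the $\chi^2$-divergence gives $H(\mu)\le a^2/3$. The $v$-quantile of $\mu$ is below that of $F$ by at least $av(1-v)/(2b)$. Since $p\le1$ and $\int p\ge W(F)\ge2\delta$, we have $\int p(v)v(1-v)\,dv\ge\delta^2/4$. Hence $W(F)-W(\mu)\ge a\delta^2/(8b)$. It follows that $J(W(F)-x)\le Cx^2$ for all sufficiently small $x\ge0$.

The reward $R^\circ$ is a maximum of linear functions of the tasks. By Prékopa's theorem, the non-increasing function $\ell=-\log V^\circ$ is therefore convex. Put $s=\max\{\tau_0-\tau,\sqrt n\log n\}$, which is $o(n/\log n)$. For large $n$, (6.12) gives
$$\ell(\tau-s)\le\ell(\tau_0-2s)=O(s^2/n).$$
With $\Delta=K\log n$, convexity implies
$$\ell(\tau)-\ell(\tau+\Delta)\le\frac\Delta s\,\ell(\tau-s)=O\Big(\frac{s\log n}n\Big)\to0.$$
Now apply (6.11) at the target $\tau+\Delta$. ■

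## 7. THE RISK-NEUTRAL POLICY AND THE LIMITS OF THE RESULTS

When $k$ workers remain, the DLR policy uses cut points $a_{1,k}\le\dots\le a_{k-1,k}$, with $a_{0,k}=-\infty$ and $a_{k,k}=+\infty$. It gives a task in $(a_{i-1,k},a_{i,k}]$ to the $i$th weakest remaining worker [9]. For the densities of Section 6, $a_{\lfloor vk\rfloor,k}\to F^{-1}(v)$ as $k\to\infty$, for each $v\in(0,1)$ [2]. Proposition 7.1 proves, for these densities, that the gap observed numerically in [4] is exponential.

**Proposition 7.1:** *Let $F$ be as in Section 6. Fix $N$ worker values in $[0,1]$, not all equal, and take $n/N$ workers with each value. For each $r\in(0,W(F))$, there is $\gamma>0$ such that*
$$V^{\rm DLR}(nr)\ge e^{\gamma n}V^*(nr)$$
*for all large multiples $n$ of $N$.*

**Proof:** The quantities $W$, $J$, $\mu_\theta$, and $\tau_\theta/n$ do not depend on $n$. Take $\delta=r$, and let $\theta>0$ be the smallest parameter with $\tau_\theta=nr$. Fix $u=u_j\in(0,1)$ with $w_j>0$. The ratio $d\mu_\theta/dF$ is non-increasing and not constant, so $4a:=F^{-1}(u)-q^\theta(u)>0$. Choose $\beta\in(0,u)$ with $F^{-1}(u-\beta)>F^{-1}(u)-a$, and put $\kappa=w_j\beta a^2/(2A)$.

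By continuity and the minimality of $\theta$, there is $\theta'\in(0,\theta)$ with
$$q^{\theta'}(u)\le q^\theta(u)+a,\qquad r<\tau_{\theta'}/n<r+\kappa.$$
Applying (6.3) at $\theta'$ gives $I_{\theta'}<J(r)$.

During the first $\beta n$ periods, at least a fraction $u-\beta$ of the remaining workers have index at most $j$. For large $n$, the DLR policy therefore gives each task in $(q^\theta(u)+2a,\,q^\theta(u)+3a]$ that arrives in these periods to such a worker. Each of these tasks contributes at least $w_ja$ to the right side of (3.2) with $y=y^{\theta'}$.

Under $Q_{\theta'}$, with probability tending to one, there are at least $\beta an/(2A)$ such tasks and $|Y_{\theta'}-\tau_{\theta'}|\le n^{2/3}$. On this event, $R^{\rm DLR}\le Y_{\theta'}-\kappa n\le nr$ for large $n$. By (6.4), $V^{\rm DLR}(nr)\ge e^{-nI_{\theta'}-o(n)}$. Comparison with (6.12) completes the proof. ■

*Remark:* The order of the shift in (6.11) is optimal. Take uniform tasks, with half of the workers equal to 1 and the rest equal to 0. Bray [7, Proposition 2] shows that every policy has $ER^\circ-ER^\phi\ge c_0\log n$ for large $n$, where $c_0>0$ is a constant; see also [13]. Suppose that $\Delta\ge0$ and $V^\phi(\tau-\Delta)\le(1+1/n)V^\circ(\tau)$ for all $\tau\ge n/4$. Then
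$$ER^\circ-ER^\phi-\Delta=\int\big[V^\phi(\tau-\Delta)-V^\circ(\tau)\big]\,d\tau\le1+nV^\circ(n/4)=O(1).$$
Hence $\Delta\ge c_0\log n-O(1)$.

Proposition 7.2 shows that, without log-concavity, the prophet can have an exponential advantage. This holds even against a policy that knows the distribution and is given a target lower by a linear amount.

**Proposition 7.2:** *There is a density on $[0,1]$, bounded above and away from zero, with the following property. Let $n$ be a multiple of 108, let half of the workers have value 1 and the rest value 0, and put $\tau=n/3-n/500$. Then*
$$V^*(\tau-n/200)\ge2^nV^\circ(\tau).$$

**Proof:** Let $\zeta=20^{-6}$. There are five types of task. For $s=0,1,2,3$, a task of type $s$ is uniform on a subinterval of $[0,1]$ that has length $1/500$ and contains $1-s/3$; call $s$ its *shortfall*. A task of type 4 is uniform on $[0,1]$ and is given shortfall 3.

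Types $1,2,3,4$ have probabilities $\zeta^4,\zeta^8,\zeta^9,\zeta^9$, and type 0 has the remaining probability, which exceeds $1/2$. Define the *costs* of the five types to be $0,4,8,9,9$. Call a task *selected* if it receives a worker of value 1.

Let $s_t$ be the shortfall of task $t$. The sum of the $n/2$ smallest shortfalls equals
$$\max_{k\in\{0,1,2,3\}}\Big[\sum_t\min\{s_t,k\}-kn/2\Big].$$
Note that $\min\{s_t,2\}$ is at most one quarter of the cost of task $t$, and $s_t$ is at most one third of it. If the total cost is at most $6n$, then each of the four expressions is at most $n/2$. In that case $R^\circ\ge n/3-n/1000>\tau$. Summing over sequences of types gives
$$V^\circ(\tau)\le5^n\zeta^{6n}.$$

Now fix any policy. Suppose that the first $n/3$ tasks have type 2, and let $a$ be the number of them that are selected. Consider the following continuations.

- If $a\ge n/36$, let all remaining tasks have type 1. The total cost is $16n/3$, and the selected shortfall is $n/2+a\ge n/2+n/36$.
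- If $a<n/36$, let the next $n/3+n/54$ tasks have type 3 and the rest type 0. The total cost is $35n/6$. At least $n/6+n/54-a$ tasks of type 3 are selected, so the selected shortfall is at least $n/2+n/18-a\ge n/2+n/36$.

The probability that the initial block and the corresponding continuation occur is at least $2^{-n}\zeta^{35n/6}$. On this event, the reward is at most $n/3-n/108+n/1000\le\tau-n/200$. The ratio of the two bounds is $(10\zeta^{1/6})^{-n}=2^n$. ■

## 8. CONCLUSION

For log-concave task densities on $[0,1]$ that are bounded away from zero, the TSSAP can be solved nearly optimally without a recursion over sets of workers and without knowing the target. For all targets of at least $\delta n$, one shortlist policy matches the prophet's threshold probability up to a logarithmic shift and a factor of $1+1/n$. For a fixed mix of unequal workers and a target that is a fixed fraction of the mean, the risk-neutral policy loses an exponential factor. A simpler policy handles all log-concave densities on $[0,1]$ at the price of a larger shift.

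Several questions are left open. The constant $K$ obtained here grows very quickly with $b$ and $1/\delta$, and no attempt has been made to tune the policy for moderate $n$. The exact power of $n$ in (6.12) is not determined. For densities that are not log-concave, Proposition 7.2 shows that the best online exponent can differ from the prophet's, and no formula for it is given here. It would also be of interest to know which allocation problems with several resource constraints admit a bound like (1.1).
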